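# On the Complexity of Approximating the DS Dimension

Claude

*Autonomous unpublished manuscript*

The DS dimension extends the VC dimension to vectors with more than two labels, and it determines how many examples a learner needs. We consider the problem of approximating it for a collection of vectors described by a small circuit, and prove that it is:

- EXP-hard to approximate to within a factor $2-\epsilon$, for every $\epsilon>0$,
- approximable in PSPACE to within a factor 2, and PSPACE-hard at that factor, and
- EXP-hard to approximate to within some constant factor even with three labels.

With any fixed number of labels, a factor $2+\epsilon$ is attainable in the Polynomial Hierarchy, and a larger constant factor in AM. The first hardness result comes from repeatedly gluing together products of graphs, and the three-label result from algebraic-geometry codes. The factor 2 algorithm is a rank computation.

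## 1. INTRODUCTION

The DS dimension, introduced by Daniely and Shalev-Shwartz [5], is to multiclass learning what the VC dimension is to binary learning. It characterizes learnability for any number of labels [3], and it determines the realizable sample complexity up to a constant factor [17]. Let $\mathcal C$ be a collection of vectors indexed by a finite set $U$, with entries from a set of $q$ labels. A nonempty set of vectors is a *pseudo-cube* if each of its members can be changed in any one prescribed coordinate without leaving the set. The DS dimension $\mathrm{DS}(\mathcal C)$ is the size of the largest $F\subseteq U$ for which the projection of $\mathcal C$ to $F$ contains a pseudo-cube.

When $q=2$ the only pseudo-cube is the whole cube, so the DS dimension equals the VC dimension. Larger alphabets allow many other pseudo-cubes. For example, a collection with two coordinates is the edge set of a bipartite graph, and it contains a pseudo-cube exactly when the graph has a cycle.

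The complexity of the VC dimension is well understood. For explicitly listed collections, see Papadimitriou and Yannakakis [19], and [14, 13] for approximation. For collections described by a circuit, Schaefer [20] proved that the exact problem is $\Sigma_3^p$-complete. Mossel and Umans [15] then found a sharp threshold: approximation within $2-\epsilon$ is still $\Sigma_3^p$-hard, while approximation within 2 is in AM. They also treated $q$ labels, using the dimension that requires the projection to contain all $q^{|F|}$ vectors. The threshold then moves to $q$, and the two complexity classes stay the same.

That dimension does not govern learning, since adding an unused label makes it zero. So we ask what becomes of their theorem when the same circuits are measured by the DS dimension. Is there still a threshold, and what does it separate? We know of no earlier work on this question. The best available lower bound is the $\Sigma_3^p$-hardness inherited from the binary case, and the obvious upper bound is EXP.

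In this paper we show that there is a threshold, that it is at 2, and that it separates EXP from PSPACE. When the labels are binary strings output by the circuit, the DS dimension is:

- EXP-hard to approximate to within a factor $2-\epsilon$, for every $\epsilon>0$ (Theorem 4.1), and
- PSPACE-complete to approximate to within a factor 2 (Theorem 5.1).

More precisely, for every even $k\ge4$ it is EXP-hard to tell dimension $k$ from dimension below $k/2+\sqrt k$, whereas dimension $k$ can be told from dimension at most $k/2$ in polynomial space. When the number of labels is a constant $q\ge3$, the DS dimension is:

- EXP-hard to approximate to within a factor $1+10^{-6}$ (Theorem 6.1), and
- approximable in the Polynomial Hierarchy to within $2+\epsilon$, and in AM to within $O(\log q)$ (Theorem 5.2).

Thus a third label raises the complexity from $\Sigma_3^p$ to EXP. The three-label problem is EXP-complete at one constant factor and AM-complete at another, namely 4.5. By the time hierarchy theorem, both EXP-hardness results exclude polynomial-time approximation unconditionally.

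The closest precedent for our threshold is due to Anderson and Mayr [1]. The largest minimum degree of a subgraph is computed, like the DS dimension, by repeated deletion, and they showed that approximating it passes from P-complete to NC at the factor 2. The new difficulty here is that a negative instance must be free of pseudo-cubes in *every* large projection, and projecting creates neighbors. Our upper bounds rest on the linear-algebraic method of Hanneke, Meng, Moran and Shaeiri [10] and Pabbaraju [17].

We leave two ranges unclassified. For fixed $q\ge3$ we do not know where between $1+10^{-6}$ and 2 the EXP-hardness ends. For unrestricted labels, constant factors above 2 are only placed between AM and PSPACE.

Section 2 gives definitions and the EXP-hard problem from which we reduce. Section 3 isolates our main tool, a gluing operation on products of graphs, and Section 4 iterates it to obtain hardness up to the factor 2. The upper bounds are in Section 5, and the three-label reduction is in Section 6.

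## 2. PRELIMINARIES

We write $[q]=\{0,\dots,q-1\}$, and logarithms are base 2. The projection of $\mathcal C\subseteq[q]^U$ to $F\subseteq U$ is $\mathcal C^F$. A *slice* of $\mathcal C$ consists of the vectors having prescribed values in some coordinates, viewed as vectors on the other coordinates.

**Definition 2.1.** Two vectors are *$i$-neighbors* if they differ in coordinate $i$ and nowhere else. A nonempty $P\subseteq[q]^F$ is a *pseudo-cube* if every member of $P$ has an $i$-neighbor in $P$ for every $i\in F$. A set $F$ is *shattered* by $\mathcal C$ if $\mathcal C^F$ contains a pseudo-cube, and $\mathrm{DS}(\mathcal C)$ is the largest size of a shattered set.

Projections and nonempty slices of a pseudo-cube are pseudo-cubes. By induction, a pseudo-cube on $k$ coordinates has at least $2^k$ members.

**Definition 2.2.** A circuit $C:\{0,1\}^N\times U\to[q]$ encodes the collection of vectors $(C(a,i))_{i\in U}$, one for each *name* $a\in\{0,1\}^N$. We write $\mathrm{DS}(C)$ for its DS dimension. Labels are written in binary, and $q$ is part of the input unless we say that it is fixed.

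**Definition 2.3.** *DS dimension with gap $g>1$* is the following promise problem. Given $C$ and an integer $k\ge1$, accept if $\mathrm{DS}(C)\ge k$, and reject if $\mathrm{DS}(C)\le k/g$.

Since $\mathrm{DS}(C)\le N$, we may assume $k\le N$. The exact problem is in EXP: for each $F$, list $\mathcal C^F$, repeatedly delete vectors that lack a neighbor in some coordinate, and see whether anything is left.

Our reductions start from a more flexible deletion problem, whose name comes from coding theory [6].

**Definition 2.4.** A *system* is a set of *nodes* together with a family of subsets, called *checks*. A *stopping set* is a nonempty set of nodes that meets no check in exactly one node.

**Lemma 2.1.** *It is EXP-hard to decide whether a system of the following form has a stopping set.*

- *The nodes form a subset of $\{0,1\}^n\times\{0,1,2\}$ that contains $(0^n,0)$.*
- *For each $a$, the nodes of the form $(a,j)$ make up a check, called a clause.*
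- *Every other check, called a link, consists of two nodes from different clauses.*
- *The nodes and links are recognized by given circuits.*

**Proof.** The usual tableau construction [8, 18] turns an exponential-time computation into a monotone circuit of exponential size, whose output gate $o$ has value 1 iff the computation accepts. The type and inputs of any gate are computable in polynomial time. Introduce a variable for each gate $g$, and extra variables $g_1,g_2$ when $g$ is an OR gate. Form the following lists:

- $(g,g,g)$ and $(g,o,o)$, for every gate $g$;
- $(g)$, if $g$ is the constant 0;
- $(g,h_1,h_1)$ and $(g,h_2,h_2)$, if $g=h_1\wedge h_2$;
- $(g,g_1,g_2)$, $(g_1,h_1,h_1)$ and $(g_2,h_2,h_2)$, if $g=h_1\vee h_2$.

The nodes are the occurrences of variables, and the clauses are the lists. Link any two occurrences of one variable in different lists. Every variable appears in at least two lists, so its occurrences are connected by links. Stopping sets therefore correspond to assignments, not identically false, under which no list has exactly one true occurrence.

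Such an assignment makes some gate variable true, and hence makes $o$ true. By induction along the circuit, every gate whose variable is true has value 1. Conversely, if $o$ has value 1, then giving each gate its value, and each $g_j$ the value of $h_j$, yields such an assignment. ∎

## 3. A GLUING OPERATION

In this section we describe an operation that makes the survival of a pseudo-cube depend on the existence of a stopping set. Fix a system, number its checks $1,\dots,\Lambda$, and write $v\in\lambda$ when node $v$ belongs to check $\lambda$. Empty checks are allowed.

A *marked graph* is a simple bipartite graph with a distinguished matching, whose edges are called *marked*. Given marked graphs $\Gamma_1,\dots,\Gamma_r$, we consider sets of tuples
$$K\subseteq E(\Gamma_1)\times\cdots\times E(\Gamma_r).$$
Writing each edge as its left end followed by its right end, we regard $K$ as a collection of vectors whose $2r$ coordinates are grouped into $r$ *pairs*.

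The *$p$-fiber* of $K$ through $x\in K$ is the graph of all edges that can be substituted for $x_p$ without leaving $K$. A nonempty set of tuples is a pseudo-cube iff all its fibers are *leafless*, meaning that they have no vertex of degree one. In a leafless graph every marked edge is adjacent to an unmarked one. Changing one pair at a time, we see that every pseudo-cube contains a tuple of unmarked edges.

**Definition 3.1.** Let $\Gamma$ be a marked graph. For each node $v$, take a *copy* $\Gamma^v$ of $\Gamma$ in which every unmarked edge is subdivided into a path of $4\Lambda+3$ edges, numbered from its left end. For each unmarked edge $e$ and nonempty check $\lambda$, identify the edges numbered $4\lambda$ on the paths for $e$ in the copies $\Gamma^v$, $v\in\lambda$, matching corresponding ends. Call the resulting edge a *$\lambda$-junction*.

The graph obtained is $\Gamma^*$. Its marked edges are the junctions and the copies of marked edges of $\Gamma$. The map $\pi:E(\Gamma^*)\to E(\Gamma)$ sends each edge to the edge from which it came.

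The paths have odd length, and consecutive junctions on a path are separated by at least three edges. So $\Gamma^*$ is again a marked graph. We will use two evident properties.

- **(G1)** A $\lambda$-junction and its ends lie in exactly the copies $\Gamma^v$ with $v\in\lambda$. Every other edge or vertex lies in just one copy.
- **(G2)** A nonempty leafless subgraph of one copy $\Gamma^v$ is the subdivision of a leafless subgraph of $\Gamma$. In particular it contains a whole path, and so a $\lambda$-junction for every check $\lambda\ni v$.

**Definition 3.2.** Let $W\subseteq\{1,\dots,r\}$ with $|W|\ge2$. To *glue $K$ along $W$*, replace $\Gamma_p$ by $\Gamma_p^*$ for each $p\in W$, and let $\pi$ act on a tuple through its entries in $W$. Put
$$K_v=\{x:\ \pi(x)\in K,\text{ and }x_p\in\Gamma_p^v\text{ for all }p\in W\}.$$
A tuple is a *hole* if, for some one check $\lambda$, all its entries in $W$ are $\lambda$-junctions. The result of the gluing is the set $K^*$ of tuples in $\bigcup_vK_v$ that are not holes.

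**Lemma 3.1.** *If the system has a stopping set and $K$ contains a pseudo-cube, then $K^*$ contains a pseudo-cube.*

**Proof.** Let $S$ be the stopping set and $P$ the pseudo-cube. Each $P_v$ is a pseudo-cube, because its fibers are subdivisions of fibers of $P$. Let $P'$ be $\bigcup_{v\in S}P_v$ with the holes removed. It is nonempty, since every edge has a preimage in each copy that is not a junction.

Take $x\in P'\cap P_v$ with $v\in S$, a pair $p$, and an end $u$ of $x_p$. We must replace $x_p$ by another edge at $u$. Some such replacement gives a tuple $x'\in P_v$, and we are done unless $x'$ is a hole.

If $x'$ is a hole for the check $\lambda$, then $p\in W$ and $v\in\lambda$. There is a second node $v'\in S\cap\lambda$, and $x'\in P_{v'}$. Replace the junction $x'_p$ by the other edge of $\Gamma_p^{v'}$ at $u$. This edge is not a junction, so the new tuple is in $P'$. It does not lie in $\Gamma_p^v$, so it differs from $x_p$. ∎

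**Lemma 3.2.** *If the system has no stopping set, then the projection of $K^*$ to the pairs in $W$ contains no pseudo-cube.*

**Proof.** Suppose it contains a pseudo-cube $P$, and fix $p\in W$. Let $S$ be the set of nodes $v$ such that $x_p$ is an unmarked edge of $\Gamma_p^v$ for some $x\in P$. Then $S$ is nonempty, and we show that it is a stopping set.

Take $v\in S$, a tuple $x$ witnessing this, and a check $\lambda\ni v$. For $p'\in W\setminus\{p\}$, the edge $x_p$ forces the $p'$-fiber through $x$ to lie in $\Gamma_{p'}^v$. By (G2) we may move these pairs, one at a time, to $\lambda$-junctions while staying in $P$.

Let $G$ be the $p$-fiber through the resulting tuple. It lies in $\bigcup_{v'\in\lambda}\Gamma_p^{v'}$. It contains no $\lambda$-junction, because that would give a hole. By (G2), $G$ has an edge outside $\Gamma_p^v$. If this edge is marked, then its ends are also outside $\Gamma_p^v$, and we pass to an adjacent edge of $G$. Either way, $G$ has an unmarked edge in a copy $\Gamma_p^{v'}$ with $v'\in\lambda\setminus\{v\}$. Hence $v'\in S$. ∎

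To iterate the operation we must also know that it rarely creates pseudo-cubes. A projection may keep both coordinates of a pair, neither, or just one. The next definition records these three possibilities.

**Definition 3.3.** A *restriction* $\rho$ divides the pairs into a set $A$ of *free* pairs, a set $Z$ of *hidden* pairs, and the remaining *pinned* pairs. Each pinned pair $p$ has a *pin* $R_p\subseteq E(\Gamma_p)$. This is either the set of all edges at one vertex (a *vertex pin*) or a single unmarked edge (an *edge pin*). We put
$$K|\rho=\{(x_p)_{p\in A}:\ x\in K,\text{ and }x_p\in R_p\text{ for all pinned }p\}.$$

Given a restriction $\rho$ of $K^*$, applying $\pi$ to the pins in $W$ gives a restriction $\pi(\rho)$ of $K$. Edge pins remain edge pins. A pin at a copy of a vertex of $\Gamma_p$ remains a vertex pin, and a pin at an interior vertex of a path becomes an edge pin.

Call a pin in $W$ *ambiguous* if it is a vertex pin at an end of a junction. Thus **$\pi$ turns every ambiguous pin into an edge pin**. By (G1), a pin in $W$ that is not ambiguous meets only one copy.

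**Lemma 3.3.** *Suppose $K^*|\rho$ contains a pseudo-cube. Then so does $K|\pi(\rho)$, except possibly when $|W\cap A|=1$ and all pins in $W$ are ambiguous.*

**Proof.** If $W\cap A=\emptyset$, then $K^*|\rho\subseteq K|\pi(\rho)$. Otherwise let $P$ be the pseudo-cube, and choose a tuple of unmarked edges in $P$. Its entries in $W\cap A$ lie in the copies belonging to one node $v$. Let $P'$ consist of those $x\in P$ for which every $x_p$ with $p\in W\cap A$ is an edge of $\Gamma_p^v$ other than a junction. We claim that $\pi(P')\subseteq K|\pi(\rho)$ is a pseudo-cube.

Let $x\in P'$ and $p\in A$. If $p\notin W$, the neighbors of $x$ in the two coordinates of $p$ are in $P'$, and they map to neighbors of $\pi(x)$.

Now let $p\in W$. Outside the exceptional case, $W$ contains another pair that is free or has an unambiguous pin. That pair allows only one copy, which must be $v$. So the $p$-fiber $G$ of $P$ through $x$ lies in $\Gamma_p^v$. By (G2), $\pi(G)$ is leafless, and each of its edges is the image of an edge of $G$ that is not a junction. This gives both required neighbors of $\pi(x)$ in $\pi(P')$. ∎

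## 4. EXP-HARDNESS

On a negative instance, gluing along $W$ prevents $W$ from being shattered. It also has a side effect. If a projection hides all of $W$ except one pair, that pair can pass between copies, which gives it new cycles.

The remedy is to glue along every set, smaller sets first. A set of coordinates that is well over half the total has more free pairs than hidden pairs. So the gluing along its free pairs comes after every gluing that the hidden pairs alone can exploit. Later gluings can be exploited only with the help of ambiguous pins, and each pin can be ambiguous only once.

**Theorem 4.1.** *For every even $k\ge4$, it is EXP-hard to distinguish $\mathrm{DS}(C)=k$ from $\mathrm{DS}(C)<k/2+\sqrt k$, even when $|U|=k$. Hence DS dimension with gap $2-\epsilon$ is EXP-complete for every constant $0<\epsilon<1$.*

**Proof.** Take a system from Lemma 2.1. Number its checks by their descriptions, letting invalid descriptions stand for the empty check. Then $\Lambda=2^{O(n)}$, and the relation $v\in\lambda$ is decidable in polynomial time.

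Let $r=k/2$. Start with the full product of $r$ four-cycles, with no marked edges. Glue it successively along all sets $W\subseteq\{1,\dots,r\}$ with $|W|\ge2$, in order of nondecreasing size. Call the result $\mathcal C$.

We first encode $\mathcal C$ by a circuit. A vertex of $\Gamma^*$ is described by a node and a vertex of $\Gamma$, or by a node or check, an edge of $\Gamma$, and a position on its path. There are only constantly many gluings, so labels have $O(n)$ bits. The name of a vector consists of an initial tuple and, for each gluing, a node and a path position for each $p\in W$. Positions are ignored on marked edges. The circuit follows these choices through the gluings. If the name is malformed or leads to a hole, the circuit substitutes a fixed name in which all nodes are $(0^n,0)$ and all positions are 1. It thus encodes exactly $\mathcal C$.

*Claim 1. If the system has a stopping set, then $\mathrm{DS}(\mathcal C)=k$.*

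The initial product is a pseudo-cube, so this follows from Lemma 3.1. ∎

*Claim 2. If the system has no stopping set, then $\mathrm{DS}(\mathcal C)<k/2+\sqrt k$.*

Let $F$ be shattered. Let $A$, $B$ and $Z$ be the sets of pairs with two, one and no coordinates in $F$. Put
$$s=|F|-r=|A|-|Z|.$$
We may assume $s\ge2$. Take a pseudo-cube in $\mathcal C^F$, and a nonempty slice of it that fixes the coordinates coming from $B$. This gives a restriction $\rho$, with free set $A$, hidden set $Z$, and $|B|$ vertex pins, such that $\mathcal C|\rho$ contains a pseudo-cube.

We undo the gluings from last to first, maintaining a restriction that contains a pseudo-cube. We stop when only one free pair is left. To undo the gluing along $W$, we normally apply Lemma 3.3. In its exceptional case $W$ has a single free pair $p$, and we first pin $p$ to an unmarked edge that it takes in the pseudo-cube. The corresponding slice is a pseudo-cube, and $W$ now has no free pair, so Lemma 3.3 applies. We call such a step a *loss*. The hidden set never changes.

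We assert that, as long as the current free set $A'$ has at least two elements, the gluing along $A'$ has not been undone. This is true initially. Suppose it holds when we come to $W$. The order of the gluings gives $|W|\ge|A'|$, and Lemma 3.2 gives $W\ne A'$. After the step, the free set is either $A'$ or a set smaller than $W$. So the assertion persists.

There are finitely many gluings, so the free set must shrink to one element. For each $a=|A|,|A|-1,\dots,2$, there is therefore a loss at which it has size $a$. At that loss $|W|\ge a$, and every pair of $W$ but one is hidden or ambiguously pinned. Hence at least $a-1-|Z|$ vertex pins become edge pins. No step creates a vertex pin, so
$$\binom s2=\sum_{a=|Z|+2}^{|A|}(a-1-|Z|)\le|B|\le r-s .$$
Thus $s(s+1)\le k$, and $|F|=r+s<k/2+\sqrt k$. ∎

The gap is at least $2/(1+2/\sqrt k)$, which exceeds $2-\epsilon$ when $k$ is a large enough constant. ∎

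## 5. APPROXIMATION IN PSPACE

At the factor 2, deletion can be replaced by linear algebra, which requires little space. Call a function on $X\subseteq[q]^F$ a *$d$-junta* if it depends on at most $d$ coordinates. Part (a) of the next lemma is the spanning lemma of [10], and part (b) is the counting argument of [17]. We include proofs because we work over $\mathbb F_2$.

**Lemma 5.1** ([10, 17]). *Let $X\subseteq[q]^F$ be nonempty.*

*(a) If $\mathrm{DS}(X)\le d$, then the $d$-juntas span all functions $X\to\mathbb F_2$.*

*(b) If the $d$-juntas span, then there are sets $D_1,\dots,D_{|X|}\subseteq F$ of size at most $d$, with $D_1=\emptyset$, such that for every $T\subseteq F$,*
$$|X^{F\setminus T}|\ \ge\ |\{j: D_j\cap T=\emptyset\}|.$$

**Proof.** (a) Let $F'\subseteq F$ with $|F'|>d$. Suppose a nonzero function on $X^{F'}$ is orthogonal to every function that ignores some coordinate. Then each vector in its support has an $i$-neighbor in the support for every $i\in F'$, and $F'$ is shattered. This is impossible. So every function of the coordinates in $F'$ is a sum of functions of fewer coordinates, and we finish by induction.

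(b) Extend the constant function 1 to a basis of $d$-juntas, the $j$-th depending only on $D_j$. Those with $D_j\cap T=\emptyset$ are linearly independent functions on $X^{F\setminus T}$. ∎

**Theorem 5.1.** *DS dimension with gap 2 is PSPACE-complete.*

**Proof.** Let $C$ encode $\mathcal C$, and put $d=\lfloor k/2\rfloor$. The algorithm accepts iff there is a set $F$ of size $k$ for which the $d$-juntas do not span the functions on $\mathcal C^F$. By Lemma 5.1(a), it rejects negative instances.

*Claim 1. The algorithm accepts positive instances.*

Let $P\subseteq\mathcal C^F$ be a pseudo-cube with $|F|=k$. If the $d$-juntas span on $\mathcal C^F$, then they span on $P$, and we may apply Lemma 5.1(b) to $P$. For each $i\in F$ we have $|P^{F\setminus\{i\}}|\le|P|/2$, so $i$ lies in at least half of the sets $D_j$. Hence
$$\frac k2\,|P|\le\sum_j|D_j|\le\frac k2\,(|P|-1),$$
a contradiction. ∎

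*Claim 2. The algorithm can be run in polynomial space.*

Given $F$, form a matrix with a row for each name $a$, and a column for each name $a'$ and $d$-element set $D\subseteq F$. The entry is 1 iff the vectors named $a$ and $a'$ agree on $D$. The rank of this matrix is the dimension of the span of the $d$-juntas. With $k$ in place of $d$, the rank is $|\mathcal C^F|$. Both matrices have exponential size and polynomial-time computable entries. Rank over $\mathbb F_2$ is computable in polylogarithmic space [16], so we can compare the two ranks in polynomial space. ∎

For hardness, take a deterministic polynomial-space machine with a unique accepting configuration, in which halting configurations repeat forever. Let $\tau\ge3$ be an odd exponential bound on its running time. For each configuration $c$ and each $0\le t<\tau$, join $(c,t)$ to $(c',t+1)$, where $c'$ is the successor of $c$. This gives a forest in which each tree has one vertex at time $\tau$.

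Add an edge between the initial configuration at time 0 and the accepting configuration at time $\tau$. The graph is bipartite, and it has a cycle iff the machine accepts. Its edge set, which is easily encoded by a circuit, has DS dimension 2 in that case and at most 1 otherwise. ∎

With a fixed number of labels, the complexity falls further as the gap grows. Here $H$ denotes the binary entropy function.

**Theorem 5.2.** *Fix $q\ge2$ and $g>2$. Then DS dimension with gap $g$ is in the Polynomial Hierarchy. It is AM-complete if $H(1/g)+\frac1g\log(q-1)<1$. This holds for some $g=O(\log q)$, and for $g=4.5$ when $q=3$.*

**Proof.** Let $\sigma=\frac12(\frac12-\frac1g)$ and $s=\lceil\sigma k\rceil$. For bounded $k$ a pseudo-cube has bounded size and is an NP witness, so we may assume that $k$ is large.

Guess $F$ of size $k$, and let $X_0=\mathcal C^F$. Let $X_{j+1}$ consist of those $x\in X_j$ that pass the following test for every $s$-element set $T\subseteq F$. The test approximately counts the members of $X_j$ that agree with $x$ outside $T$. It accepts if there are at least $2^s$, and rejects if there are at most $2^{s-1}$. By Stockmeyer's theorem [23], such a test can be performed deterministically with a $\Sigma_2^p$ oracle relative to $X_j$. So for each constant $j$, membership in $X_j$ is in the Polynomial Hierarchy.

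A pseudo-cube contained in $X_0$ is contained in every $X_j$. On a negative instance, apply Lemma 5.1 to $X_{j+1}$, if it is nonempty. A random $T$ of size $s$ misses a given set of size at most $k/g$ with probability at least $(1-\frac1g-\sigma)^s=(\frac12+\sigma)^s$. For some $T$, then, $|X_{j+1}^{F\setminus T}|\ge(\frac12+\sigma)^s|X_{j+1}|$. Each of these projected vectors has more than $2^{s-1}$ extensions in $X_j$, so
$$|X_j|\ge\tfrac12(1+2\sigma)^s\,|X_{j+1}|=2^{\Omega(k)}|X_{j+1}|.$$
As $|X_0|\le q^k$, the set $X_j$ is empty for a constant $j$ depending only on $q$ and $g$. We accept iff it is nonempty for some $F$.

The AM bound combines known results. It is shown in [10] that a collection in $[q]^k$ of DS dimension $d$ has at most $\sum_{i\le d}\binom ki(q-1)^i$ members. For $d\le k/g$ and $g$ as stated, this is at most $2^{(1-c)k}$ with $c>0$ constant. On a positive instance some $\mathcal C^F$ has at least $2^k$ members. So Merlin sends $F$ and proves this by the set lower bound protocol [9], and the rounds collapse by [2]. AM-hardness for every constant gap already holds with two labels [15]. ∎

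## 6. EXP-HARDNESS WITH THREE LABELS

With three labels a coordinate cannot hold the name of a node, so we spread the name over many coordinates with a code. For $z\in\mathbb F_3^m$, let $B(z)$ be the *box* of the $2^m$ vectors that differ from $z$ in every position. Boxes will play the part that copies played in Section 3.

We use the following codes. They are the one-point codes of degree $\ell/10$ on the Garcia–Stichtenoth tower [7], whose curves have genus at most $\ell/80$. See [21] for their construction and [22] for decoding.

**Lemma 6.1** ([7, 21, 22]). *Let $Q=3^8$. For each $\ell=80\cdot81^j$ with $j\ge1$, there is a linear code of length $\ell$ over $\mathbb F_Q$ with distance at least $0.9\ell$ and dual distance greater than $0.05\ell$. It can be constructed, and decoded from $0.2\ell$ errors, in time polynomial in $\ell$.*

In the next lemma, property (i) is familiar from codes for defective memory [12] and from secret sharing [4]. The first sentence of (iii) is the perfect hashing property [11].

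**Lemma 6.2.** *Let $\gamma=4\cdot10^{-6}$. Given $n$, one can construct in time polynomial in $n$ a linear code $\mathcal E\subseteq\mathbb F_3^m$ and a linear map $\mu:\mathcal E\to\mathbb F_3^{n+1}$ with these properties.*

*(i) For every set $D$ of at most $\gamma m$ positions, $\mu$ maps the codewords vanishing on $D$ onto $\mathbb F_3^{n+1}$.*

*(ii) Distinct codewords differ in at least $\gamma m+4\log|\mathcal E|$ positions.*

*(iii) No vector lies in the boxes of three codewords. Given $z\in\mathcal E$ and $y\in B(z)$, the other codeword whose box contains $y$, if any, can be found in polynomial time.*

**Proof.** Take the code of Lemma 6.1 with the least $\ell\ge50(n+1)$. Map its codeword $f$ to the ternary word with entries $\mathrm{Tr}(\beta f_j)$, for $n+1<j\le\ell$ and $\beta\in\mathbb F_Q$. This map is injective. Let $\mathcal E$ be its image, and let $\mu$ return the traces of $f_1,\dots,f_{n+1}$.

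We have $\gamma m\le\gamma Q\ell<0.03\ell$, and any $0.05\ell$ symbols of $f$ can be prescribed freely. This gives (i). The distance of $\mathcal E$ is at least $0.88\ell\cdot2Q/3>3000\ell$, while $\log|\mathcal E|\le13\ell$. This gives (ii).

For any three distinct elements of $\mathbb F_Q$, some $\mathbb F_3$-linear functional takes three distinct values on them. Indeed, the differences from one element to the other two are either independent or negatives of each other. Three distinct codewords have three distinct symbols at some $j>n+1$, so their boxes have no common point.

Finally, suppose $z$ comes from $f$, and a second codeword whose box contains $y$ comes from $f'$. For each $j>n+1$, at most one symbol other than $f_j$ is compatible with $y$. Replace $f_j$ by this symbol whenever it exists. The resulting word differs from $f'$ in at most $0.1\ell+n+1\le0.12\ell$ positions. So we can decode it and check the answer. ∎

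**Theorem 6.1.** *For $q=3$, DS dimension with gap $1+10^{-6}$ is EXP-complete.*

**Proof.** Take a system from Lemma 2.1, and write $a_j$ for $(a,j)$, viewed in $\mathbb F_3^{n+1}$. Give the nodes $a_0,a_1,a_2$, when present, the *addresses* $(a_0,a_0)$, $(a_1,a_0)$, $(a_0,a_2)$. Attach a $2\times2$ *grid* to each check:

- the clause $a$ gets $\{a_0,a_1\}\times\{a_0,a_2\}$;
- a link between addresses $(\alpha,\beta)$ and $(\alpha',\beta')$ gets $\{\alpha,\alpha'\}\times\{\beta,\beta'\}$.

Both entries of an address come from one clause. So the nodes with addresses in a grid are exactly the nodes of its check.

A *lift* of a node is a pair $c=(z,z')\in\mathcal E^2$ that $\mu$ maps to its address. For any $c=(z,z')$, put $B(c)=B(z)\times B(z')$. A *rectangle* for a check is a product set $R\subseteq\mathcal E^2$ that $\mu$ maps bijectively onto its grid. It contains one lift of each node of the check, and no other lifts. The set $B(R)=\bigcap_{c\in R}B(c)$ is nonempty, and by (iii),
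$$B(c)\cap B(R)\ne\emptyset\ \Longrightarrow\ c\in R.\tag{1}$$
Our instance is
$$\mathcal C=\bigcup_{\text{lifts }c}B(c)^2\ \setminus\bigcup_{\text{rectangles }R}B(R)^2\ \subseteq\ \mathbb F_3^{4m}.$$

A vector is named by a lift $c$ together with $y,y'\in B(c)$. Using (iii), the circuit finds the only rectangle $R$ that could have $y\in B(R)$, and so decides whether $(y,y')\in\mathcal C$. On an invalid name it outputs a pair of opposite corners of the box of a fixed lift. This pair is in $\mathcal C$, because any two vectors in a set $B(R)$ agree somewhere.

*Claim 1. If the system has a stopping set $S$, then $\mathrm{DS}(\mathcal C)=4m$.*

Call the lifts of nodes in $S$ *live*. A rectangle $R$ containing a live lift contains at least two. Let $J(R)\supseteq B(R)$ be the intersection of the boxes of its live lifts.

We first show that if $R$ and $R'$ share a live lift, then $J(R)$ and $J(R')$ are equal or disjoint. For $i=1,2$, let $U_i$ and $U_i'$ be the sets of $i$-th components of the live lifts in $R$ and $R'$. These sets determine $J(R)$ and $J(R')$, and $U_i\cap U_i'\neq\emptyset$. If $J(R)$ meets $J(R')$, then $|U_i\cup U_i'|\le2$ by (iii). There are three cases.

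- Both checks are links. Then all four sets have two elements, so $U_i=U_i'$.
- Both checks are clauses. Then they are the same clause, so $|U_i|=|U_i'|$, and again $U_i=U_i'$.
- $R$ is for a link and $R'$ for a clause. Then some $U_i'$ has two elements and equals $U_i$. But $\mu(U_i')$ comes from one clause and $\mu(U_i)$ from two, so this case cannot occur.

Now define
$$P=\bigcup_{\text{live }c}\Big(B(c)^2\setminus\bigcup_{R\ni c}J(R)^2\Big).$$
By (1), $P\subseteq\mathcal C$. Opposite corners again show that $P$ is nonempty.

Let $x$ belong to the term for $c$, and let $x'$ be its $i$-neighbor in $B(c)^2$. If $x'\notin P$, then $x'\in J(R)^2$ for some $R\ni c$. Since $x\notin J(R)^2$, some live $c'\in R$ has $x\notin B(c')^2$. The $i$-neighbor $x''$ of $x'$ in $B(c')^2$ therefore carries the third label in coordinate $i$. So $x''$ is an $i$-neighbor of $x$, and it lies outside $B(c)^2\supseteq J(R)^2$.

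One half of $x''$ is still in $J(R)$. If $x''\in J(R')^2$ for some $R'\ni c'$, then $J(R')=J(R)$, a contradiction. Hence $x''\in P$, and $P$ is a pseudo-cube. ∎

*Claim 2. If $\mathrm{DS}(\mathcal C)\ge4m-\gamma m$, then the system has a stopping set.*

The coordinates form four blocks of length $m$. Subsets of shattered sets are shattered. So there is a set $D$ of at most $\gamma m$ positions such that, after deleting $D$ from all four blocks, the collection contains a pseudo-cube $P$. A bar will denote this deletion, and $t=2(m-|D|)$ is the length of half a vector.

Call a vector in $\mathbb F_3^t$ *private to $c$* if it lies in $\bar B(c)$ and in the box of no other lift. By (ii), the boxes $\bar B(c)$ of two distinct lifts share at most $2^t/|\mathcal E|^4$ vectors. There are fewer than $|\mathcal E|^4/2$ pairs of lifts, so
$$\text{fewer than }2^{t-1}\text{ vectors lie in the boxes of two lifts.}\tag{2}$$
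Let $S$ be the set of nodes with a lift to which the first half of some member of $P$ is private. There are at least $2^t$ different first halves in $P$, so $S$ is nonempty.

Take $v\in S$, witnessed by a lift $c$, and a check $\lambda\ni v$. By (i), there is a rectangle $R\ni c$ for $\lambda$ whose members agree on all deleted positions. Fix $w\in\bar B(R)$. For every lift $c'$,
$$y\in B(c')\text{ and }\bar y=w\ \Longrightarrow\ c'\in R\text{ and }y\in B(R).\tag{3}$$
To see this, note that $B(c')$ and $B(R)$ each allow two labels at every deleted position, so they allow a common one. Thus they intersect, and $c'\in R$ by (1). They then allow the same labels at the deleted positions, so $y\in B(R)$.

The slice of $P$ at the first half private to $c$ is a pseudo-cube inside $\bar B(c)$. It is therefore all of $\bar B(c)$, and contains $w$. Hence $P_w=\{u:(u,w)\in P\}$ is nonempty, and so is a pseudo-cube. By (3), it is covered by the boxes of the lifts in $R$, and it does not contain $w$.

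It follows that $P_w$ is not contained in $\bar B(c)$. So some member of $P_w$ has, in some coordinate, the label that $\bar B(c)$ forbids. The slice of $P_w$ at this label has at least $2^{t-1}$ members, none in $\bar B(c)$. By (2), one of them is private to a lift $c'\in R\setminus\{c\}$. So $\lambda$ contains a second node of $S$, and $S$ is a stopping set. ∎

The gap is $4/(4-\gamma)>1+10^{-6}$. ∎

## REFERENCES

1. R. Anderson and E. Mayr, A P-complete problem and approximations to it, Technical Report STAN-CS-84-1014, Stanford University, 1984.
2. L. Babai and S. Moran, Arthur–Merlin games: a randomized proof system, and a hierarchy of complexity classes, *J. Comput. System Sci.* 36 (1988).
3. N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff, A characterization of multiclass learnability, *FOCS*, 2022.
4. H. Chen and R. Cramer, Algebraic geometric secret sharing schemes and secure multi-party computations over small fields, *CRYPTO*, 2006.
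5. A. Daniely and S. Shalev-Shwartz, Optimal learners for multiclass problems, *COLT*, 2014.
6. C. Di, D. Proietti, I. E. Telatar, T. Richardson, and R. Urbanke, Finite-length analysis of low-density parity-check codes on the binary erasure channel, *IEEE Trans. Inform. Theory* 48 (2002).
7. A. Garcia and H. Stichtenoth, On the asymptotic behaviour of some towers of function fields over finite fields, *J. Number Theory* 61 (1996).
8. L. Goldschlager, The monotone and planar circuit value problems are log space complete for P, *SIGACT News* 9 (1977).
9. S. Goldwasser and M. Sipser, Private coins versus public coins in interactive proof systems, *STOC*, 1986.
10. S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri, An optimal Sauer lemma over $k$-ary alphabets, arXiv:2604.12952, 2026.
11. J. Körner and K. Marton, New bounds for perfect hashing via information theory, *European J. Combin.* 9 (1988).
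12. A. V. Kuznetsov and B. S. Tsybakov, Coding in a memory with defective cells, *Problemy Peredachi Informatsii* 10 (1974).
13. P. Manurangsi, Improved inapproximability of VC dimension and Littlestone's dimension via (unbalanced) biclique, *ITCS*, 2023.
14. P. Manurangsi and A. Rubinstein, Inapproximability of VC dimension and Littlestone's dimension, *COLT*, 2017.
15. E. Mossel and C. Umans, On the complexity of approximating the VC dimension, *J. Comput. System Sci.* 65 (2002).
16. K. Mulmuley, A fast parallel algorithm to compute the rank of a matrix over an arbitrary field, *Combinatorica* 7 (1987).
17. C. Pabbaraju, The optimal sample complexity of multiclass and list learning, arXiv:2604.24749, 2026.
18. C. Papadimitriou and M. Yannakakis, A note on succinct representations of graphs, *Inform. and Control* 71 (1986).
19. C. Papadimitriou and M. Yannakakis, On limited nondeterminism and the complexity of the V-C dimension, *J. Comput. System Sci.* 53 (1996).
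20. M. Schaefer, Deciding the Vapnik–Červonenkis dimension is $\Sigma_3^p$-complete, *J. Comput. System Sci.* 58 (1999).
21. K. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, and V. Deolalikar, A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound, *IEEE Trans. Inform. Theory* 47 (2001).
22. A. Skorobogatov and S. Vlăduţ, On the decoding of algebraic-geometric codes, *IEEE Trans. Inform. Theory* 36 (1990).
23. L. Stockmeyer, On approximation algorithms for #P, *SIAM J. Comput.* 14 (1985).
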